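# On the size of the Wiener–Hopf factors of random scalar and matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be an $m\times m$ matrix polynomial of degree $n$ whose coefficients have independent, identically distributed, centred entries with all moments finite. The entries are real, or complex with $\mathbb E\xi^2=0$. For fixed $m$ and $n\to\infty$ we prove that the logarithms of the Wiener–Hopf factors of $\det P$, divided by $\sqrt n$, converge in law in the uniform norm to an explicit Gaussian Fourier series. If the entries have a positive density with polynomially bounded logarithmic gradient, then with probability tending to one the matrix factors can be chosen polynomially well conditioned at every point of the circle. For such entries, and without any density assumption when $m=1$, the least product of the norms of the factors is $\exp(\sqrt n\,\mathcal L_n)$. Here $\mathcal L_n$ converges in law to an explicit multiple of the range of a Brownian bridge (complex case) or of a Brownian motion (real case). For $m=1$ the same law holds for the condition numbers of the Toeplitz matrices in Adukov's factorization algorithm.

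*Keywords:* Wiener–Hopf factorization, random polynomials, matrix polynomials, Toeplitz matrices, condition number

*MSC:* 47A68, 30C15, 60F17, 65F35

## 1. Introduction

Error estimates for a Wiener–Hopf factorization $P=P_-DP_+$ depend on the size of its factors, which is not known until the problem has been solved. We measure this size by

$$\delta(P)=\inf\frac{\|P_-\|_C\,\|P_+\|_C}{\|P\|_C},$$

where $\|\cdot\|_C$ is the maximum norm on the unit circle $\mathbb T$ and the infimum is over all factorizations of $P$.

For scalar polynomials Adukov [1] gave an algorithm with guaranteed accuracy, related to that of Bini and Böttcher [3], as the first step of a programme aimed at matrix polynomials. His estimates of the condition number and of the errors rest on an a priori bound for this ratio. For a general polynomial of degree $n$ the bound is Boyd's inequality $\delta(p)\le(1.7916\ldots)^n$ [5], which is asymptotically sharp. Adukov found it about a thousand times too large for one random polynomial of degree 11 [1, Example 6.3]. In the matrix case the factors may also blow up near polynomials with unstable partial indices [10]. This raises the question of how large the factors of a typical polynomial are.

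We show that they are neither polynomially nor exponentially large. Let $m$ be fixed. Let the entries of the coefficients be independent copies of a centred variable $\xi$ with all moments finite, either real or satisfying $\mathbb E\xi^2=0$. If $m\ge2$, assume also that $\xi$ has a smooth density in the sense of Section 2. Then, in law,

$$\frac{\log\delta(P)}{\sqrt n}\ \Longrightarrow\ \mathcal L:=\frac{\sigma_m}{m}\cdot\begin{cases}\sqrt{\pi/2}\;\mathcal K&\text{in the complex case},\\[2pt] \tfrac12\sqrt\pi\;\mathcal F&\text{in the real case.}\end{cases}\tag{1.1}$$

Here $\mathcal K$ and $\mathcal F$ are the ranges (maximum minus minimum) of the standard Brownian bridge and of the standard Brownian motion on $[0,1]$. Their laws are those of Kuiper [14] and Feller [9]. The constant is given by

$$\sigma_m^2=\int_{\mathbb R}r'(t)^2\,\frac{1-r(t)^{2m}}{(1-r(t)^2)^2}\,dt,\qquad r(t)=\frac{\sin(t/2)}{t/2};\tag{1.2}$$

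numerically $\sigma_1\approx0.98$. For $m=1$ the result includes polynomials with random coefficients $\pm1$.

Two theorems lie behind (1.1). The first describes the factors of $\det P$ as random functions on $\mathbb T$. The second shows that, for smooth densities, the determinant accounts for all superpolynomial growth of the matrix factors.

The closest earlier results concern the index, that is, the total winding. Buckley and Feldheim [6] proved a central limit theorem for the winding of stationary complex Gaussian processes, and for $m=1$ formula (1.2) is their variance integral. Yakir [18] proved a law of large numbers for the index of a polynomial with random signs. Kawada [12] found the asymptotic variance of the index for several classes of coefficients and showed that it depends on the fourth moment. The norms of the factors depend on the winding along all arcs at once, and their limit law turns out to be independent of the fourth moment. For the reciprocals of the factors of a random scalar symbol, Manrique [15] gave a bound $\exp(O(n\log n))$.

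Several of our tools come from earlier work. The differencing argument in Lemma 3.1 is a variant of those in [13, 7, 8]. Smoothing, Diophantine decay of characteristic functions and Lindeberg replacement are also used for the variance of the index in [12]. In the matrix case we combine Schlesinger transformations [11] with averaging and fractional moments in the spirit of Aizenman and Molchanov [2].

Section 2 fixes the setting. In Section 3 we replace the argument of $\det P$ by a smooth function of the coefficients. Sections 4 and 5 treat the factors of $\det P$ and of $P$. Section 6 proves (1.1) and applies it to Toeplitz matrices.

## 2. Preliminaries

Fix $m\ge1$ and let $P(z)=\sum_{k=0}^nP_kz^k$. Throughout, the entries of the $m\times m$ matrices $P_k$ are independent copies of a variable $\xi$ with

$$\mathbb E\xi=0,\qquad\mathbb E|\xi|^2=1,\qquad\mathbb E|\xi|^p<\infty\ \text{ for all }p>0,\tag{2.1}$$

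and either $\xi$ is real (the *real case*) or $\mathbb E\xi^2=0$ (the *complex case*). We say that $\xi$ has a *smooth density* if it has a density $e^{-h}$ on $\mathbb R$, respectively $\mathbb C$, where $h\in C^1$ and $\nabla h$ grows at most polynomially. Gaussian laws are examples.

If $d=\det P$ has no zeros on $\mathbb T$, then $P=P_-DP_+$. Here $P_+$ is analytic and invertible for $|z|\le1$, $P_-$ is analytic and invertible for $1\le|z|\le\infty$, and $D=\operatorname{diag}(z^{\varkappa_1},\dots,z^{\varkappa_m})$. The integers $\varkappa_i$ are the partial indices. Likewise $d=d_-z^\varkappa d_+$, where $\varkappa=\sum\varkappa_i$ and $d_-(\infty)=1$.

We write $|U|$, $\|U\|$ and $s(U)$ for the Frobenius norm, the spectral norm and the least singular value, and $\operatorname{cond}U=\|U\|\,\|U^{-1}\|$. The letter $A$ denotes an arbitrarily large fixed exponent. Positive constants $C,c$ may depend on $m$, $A$ and the law of $\xi$. The degree $n$ is always large, and *whp* means with probability tending to one. Put

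$$\beta=10^{-3},\qquad Q=\lfloor n^{\beta/(100m^2)}\rfloor,\qquad K=n^{8\beta},\qquad J=\lceil n^{40\beta}\rceil .$$

With $\lambda_k=k/n-1/2$, define

$$F(t)=\frac1{\sqrt{n+1}}\sum_{k=0}^nP_ke^{i\lambda_kt}=\frac{e^{-it/2}P(e^{it/n})}{\sqrt{n+1}},\qquad\psi=\operatorname{Im}\operatorname{tr}(F^{-1}F').$$

Thus $\psi$ is the derivative of $\arg\det F$ and has period $2\pi n$. Let $\operatorname{av}$ denote the average over $[-\pi n,\pi n]$, and let $t_*=\operatorname{dist}(t,\pi n\mathbb Z)$. Each entry of $F$ has covariance function $r_n(t)=(n+1)^{-1}\sum_ke^{i\lambda_kt}$. This Dirichlet kernel converges to $r$ together with its derivatives, and for $|t|\le\pi n$

$$|r_n|+|r_n'|+|r_n''|\le\frac C{1+|t|},\qquad1-|r_n|\ge c\min(1,t^2).\tag{2.2}$$

Let $M=\max_{t\in\mathbb R}|F(t)|$. All moments of $F(t)$ and $F'(t)$ are bounded uniformly in $t$ and $n$. Moreover $M^p\le\int_{-\pi n}^{\pi n}(|F|^p+p|F|^{p-1}|F'|)\,dt$. Hence

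$$\mathbb EM^p\le C_pn\quad(p\ge2),\qquad\mathbb P(M>Q)=O(n^{-A}).\tag{2.3}$$

Since $F$ has exponential type at most $1/2$, we have $|F'(t)|\le M/2$ and $|F(t+iy)|\le Me^{|y|/2}$.

If $s(U)\le x$, some row of $U$ lies within $\sqrt m\,x$ of the span of the others. So for every ball $B\subset\mathbb C^{m\times m}$ of radius $\rho$,

$$\operatorname{vol}\{U\in B:s(U)\le x\}\le C(x/\rho)^2\operatorname{vol}B.\tag{2.4}$$

We use four known facts.

**(F1)** Let $f$ be analytic in $|t-t_0|\le8\pi$, with $t_0$ real, $f(t_0)\ne0$ and $|f|\le e^L|f(t_0)|$, $L\ge1$. Then $\int_{t_0}^{t_0+2\pi}|\operatorname{Im}(f'/f)|\,dt\le CL$. Indeed, by Jensen's formula and Landau's lemma [17, §3.9], $f'/f$ is the sum of $O(L)$ fractions $1/(t-t_j)$ and a term $O(L)$.

**(F2)** Let $Z$ be a function of independent variables, and let $Z_i'$ be obtained by resampling the $i$-th variable. Then $\|Z-\mathbb EZ\|_{L^4}\le C\|(\sum_i|Z-Z_i'|^2)^{1/2}\|_{L^4}$ [4].

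**(F3)** Let $(Y_i)$ be a centred vector of smooth functions of a standard Gaussian vector, with nonsingular covariance matrix $\Sigma$. By the second order Poincaré inequality [16], its Wasserstein distance from $N(0,\Sigma)$ is at most

$$C\|\Sigma^{-1}\|\,\|\Sigma\|^{1/2}\sum_{i,j}\big(\mathbb E\|\nabla^2Y_i\|^4\big)^{1/4}\big(\mathbb E|\nabla Y_j|^4\big)^{1/4}.$$

**(F4)** Let $Z\sim N(0,\Sigma)$, and let $f$ be smooth with derivatives of polynomial growth. Along a segment of covariance matrices, the derivative of $\mathbb Ef(Z)$ is $\frac12\sum\dot\Sigma_{ij}\,\mathbb E\,\partial_i\partial_jf(Z)$.

## 3. Basic tools

### 3.1. Characteristic functions

Let $\langle x\rangle=\operatorname{dist}(x,2\pi\mathbb Z)$. Call $t$ *regular* if $\langle qt/n\rangle\ge Q^3/n$ for all integers $1\le q\le Q^2$. The irregular points of a period are covered by $O(Q^5)$ unit intervals. Call $t_1,t_2$ *separated* if $\langle(t_1\pm t_2)/n\rangle\ge Q^3/n$ for both signs.

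**Lemma 3.1.** *Let $t_1,t_2$ be regular and separated, $\theta_i=t_i/n$, and $x_k=\operatorname{Re}(\zeta_1e^{ik\theta_1}+\zeta_2e^{ik\theta_2})$. If the amplitude $a=\max|\zeta_i|$ is at most $n^A$, then*

$$\sum_{k=0}^n\langle x_k\rangle^2\ge cn\min(1,a^2).$$

*If $\zeta_2=0$, no condition on $t_2$ is needed.*

*Proof.* If $a\le1$, then $\langle x_k\rangle=|x_k|$, and summing geometric progressions gives

$$\sum_{0\le k\le n/2}\langle x_k\rangle^2=\tfrac n4(|\zeta_1|^2+|\zeta_2|^2)(1+O(Q^{-3})).\tag{3.1}$$

Now let $a=|\zeta_1|>1$. Dirichlet's theorem gives $1\le q\le Q^2$ with $\langle q\theta_i\rangle\le2\pi/Q$ for $i=1,2$. Let $h$ be the least power of 2 with $\langle hq\theta_1\rangle\ge\pi/3$. Regularity gives $hq\le3n/Q$.

Fix an integer $L$, independent of $n$, with $n^A(2\pi/Q)^L\le1/2$. For powers of two $h_1,\dots,h_L\le h$, apply to $(x_k)$ the difference operators with steps $h_1q,\dots,h_Lq$. The result $(y_k)$ has the same form, with $\zeta_i$ multiplied by $\prod_l(e^{ih_lq\theta_i}-1)$.

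The amplitude of $(y_k)$ is at most $1/2$ when all $h_l=1$, and exceeds 1 when all $h_l=h$. Doubling one $h_l$ at most doubles it. So for some choice it lies in $(1/2,1]$, and (3.1) applies to $(y_k)$. For $k\le n/2$, the number $y_k$ is a signed sum of $2^L$ shifts of $x_k$, all with indices in $[0,n]$. Hence $cn\le\sum_{k\le n/2}\langle y_k\rangle^2\le4^L\sum_{k\le n}\langle x_k\rangle^2$. $\square$

**Lemma 3.2.** *(i) Let $t_1,t_2$ be regular and separated. Let $Y$ be a product of two entries of $F'(t_1),F'(t_2)$ or of their conjugates. For a pair of matrices $Z=(Z_1,Z_2)$ with $|Z|\le n^A$,*

$$\big|\mathbb E\,Ye^{i\operatorname{Re}\operatorname{tr}(Z_1F(t_1)+Z_2F(t_2))}\big|\le Cn\,e^{-c\min(n,|Z|^2)}.$$

*(ii) If $t$ is regular and $x\ge n^{-A}$, then*

$$\mathbb P\big(s(F(t))\le x,\ M\le Q\big)\le CQ^{2m^2}x^2 .$$

*For arbitrary $t$ and $x\ge n^{-1/4}$ this holds with the extra factor $\min(1,t_*)^{-2m^2}$.*

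*Proof.* If $\xi'$ is an independent copy of $\xi$, then

$$|\mathbb Ee^{i\operatorname{Re}(v\xi)}|^2=\mathbb E\cos\operatorname{Re}(v(\xi-\xi'))\le\exp\big(-c\,\mathbb E\langle\operatorname{Re}(v(\xi-\xi'))\rangle^2\big).$$

Restrict the last expectation to an event $c\le|\xi-\xi'|\le C$ of positive probability. Multiply over all coefficients and apply Lemma 3.1 to each matrix entry. This bounds the characteristic function by $e^{-c\min(n,|Z|^2)}$. Omitting two factors changes the bound by a constant factor, so expanding $Y$ gives (i).

Esseen's inequality bounds the probability that $F(t)$ lies in a given ball of radius $x$. The bound is $Cx^{2m^2}$ times the integral of the modulus of the characteristic function over $|Z|\le1/x$. For regular $t$ this integral is $O(1)$. For $x\le1$, (2.4) shows that $\{|U|\le Q,\ s(U)\le x\}$ is covered by $CQ^{2m^2}x^{2-2m^2}$ such balls. This proves the first part of (ii).

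For arbitrary $t$ we have $\sum_k(\operatorname{Re}\zeta e^{i\lambda_kt})^2\ge\frac n2|\zeta|^2(1-|r_n(2t)|)$. By (2.2), for $|Z|\le c\sqrt n$ the characteristic function is then at most $\exp(-c\min(1,t_*)^2|Z|^2)$. The same argument gives the second part. $\square$

**Lemma 3.3.** *The event $\Omega_n=\{M\le Q,\ \min_ts(F(t))\ge n^{-3}\}$ holds whp.*

*Proof.* By (2.3) we may assume $M\le Q$, so that $s(F(t))$ is $Q/2$-Lipschitz. Suppose $s(F(t))<n^{-3}$, and put $\tau=n^{-1/(16m^2)}$.

If $t$ is regular, use an $n^{-3}$-net of $O(n^4)$ regular points. At one of them $s(F)\le Qn^{-3}$. This has probability $O(Q^{2m^2+2}n^{-2})$.

If $t$ is irregular and $t_*\ge\tau$, use an $n^{-1/4}$-net of $O(Q^5n^{1/4})$ such points. The probability is $O(Q^{2m^2+7}n^{-1/8})$.

If $t_*<\tau$, then $s(F(t_0))\le Q\tau=o(1)$ for $t_0=0$ or $t_0=\pi n$. Up to a unimodular factor, $F(t_0)$ converges in law to a Gaussian matrix, which is almost surely invertible. So this probability also tends to zero. $\square$

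In particular the factorizations of $P$ and $d$ exist whp. On the exceptional event, quantities depending on them may be defined arbitrarily.

### 3.2. Smoothing of the argument

Fix a real radial Schwartz function $\eta$ on $\mathbb C^{m\times m}$ whose Fourier transform equals 1 for $|Z|\le1$ and 0 for $|Z|\ge2$. Let $\eta_\varepsilon(U)=\varepsilon^{-2m^2}\eta(U/\varepsilon)$, and put

$$g_\varepsilon(U)=\int(U-Y)^{-1}\eta_\varepsilon(Y)\,dY,\qquad\psi_\varepsilon=\operatorname{Im}\operatorname{tr}(g_\varepsilon(F)F').$$

**Lemma 3.4.** *Let $0<\varepsilon\le1/2$, and let $I$ be an interval of length $2\pi$.*

*(i) The derivatives of $g_\varepsilon$ of order $l\ge0$ are bounded by $C_l\varepsilon^{-1-l}$.*

*(ii) $|g_\varepsilon(U)-U^{-1}|\le Cs(U)^{-1}(1+s(U)/\varepsilon)^{-A}$.*

*(iii) $\int_I|\psi_\varepsilon|\le C\log((2+M)/\varepsilon)$. On $\Omega_n$ also $\int_I|\psi|\le C\log n$.*

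*Proof.* By (2.4), the mean of $1/s$ over any ball of radius $\varepsilon$ is at most $C/\varepsilon$. This gives (i), and (ii) for $s(U)\le\varepsilon$.

If $s(U)>\varepsilon$, consider $\int((U-Y)^{-1}-U^{-1})\eta_\varepsilon(Y)\,dY$. The ball $|Y|\le s(U)/2$ contributes nothing, by the mean value property of holomorphic functions. Its complement contributes $O(\varepsilon^{-1}(s(U)/\varepsilon)^{-A-1})$. This proves (ii).

Let $t_0$ be the left end of $I$. Applying (F1) to $\det(F-Y)$ gives

$$\int_I\big|\operatorname{Im}\operatorname{tr}((F-Y)^{-1}F')\big|\,dt\le C\log\frac{C(1+M+|Y|)}{s(F(t_0)-Y)}.$$

The case $Y=0$ is the bound for $\psi$. For $\psi_\varepsilon$, integrate against $|\eta_\varepsilon(Y)|$ and use $\log(1/s)\le\log(1/\varepsilon)+\varepsilon/s$. $\square$

From now on $\varepsilon=n^{-\beta}$. The difference $U^{-1}-g_\varepsilon(U)$ has no low frequencies. Lemma 3.2 therefore makes the smoothing errors at separated points almost uncorrelated.

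**Proposition 3.1.** *Whp, $\ \sup_{0\le t\le2\pi n}\big|\int_0^t(\psi-\psi_\varepsilon)\big|\le n^{1/2-\beta/4}$.*

*Proof.* Put $\varepsilon_0=n^{-4}$. On $\Omega_n$ we have $\psi-\psi_{\varepsilon_0}=O(n^{-A})$ by Lemma 3.4(ii). So it suffices to treat $\chi=\psi_{\varepsilon_0}-\psi_\varepsilon$.

We first show that for regular separated $t_1,t_2$,

$$\mathbb E\chi(t_1)\chi(t_2)=O(n^{-A}).\tag{3.2}$$

Let $k=\eta_{\varepsilon_0}-\eta_\varepsilon$. The expectation is a finite linear combination of integrals

$$\iint a(U_1)\,b(U_2)\,\mathbb E\big[Y\,k(F(t_1)-U_1)\,k(F(t_2)-U_2)\big]\,dU_1\,dU_2 .$$

Here $a(U),b(U)$ are entries of $U^{-1}$ or their conjugates, and $Y$ is as in Lemma 3.2(i). The Fourier transform of $k$ is bounded and supported in $n^\beta\le|Z|\le2n^4$. By that lemma the inner expectation is at most $n^C\exp(-cn^{2\beta})$. This disposes of the region $|U_1|,|U_2|\le n$. For the remaining region, note that $\int s(U)^{-1}|k(F-U)|\,dU\le Cn^4$ always, and that the part $|U|>n$ of this integral is $O(n^{-A})$ when $M\le Q$. With (2.3) this proves (3.2).

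Next, Lemma 3.4 gives $|\chi|\le CM\min(\varepsilon_0^{-1},s^{-1})(1+s/\varepsilon)^{-3}$, where $s=s(F)$. Summing Lemma 3.2(ii) over dyadic ranges of $s$, we obtain

$$\mathbb E\,|\chi(t)|1_{M\le Q}\le CQ^{2m^2+1}\varepsilon\qquad(t\text{ regular}).$$

Divide $[0,2\pi n]$ into $n$ intervals $I_l$ of length $2\pi$. Put $Y_l=\int_{I_l}\chi$ if all points of $I_l$ are regular, and $Y_l=0$ otherwise. The last estimate, Lemma 3.4(iii) and (2.3) give $\mathbb EY_l^2\le CQ^{2m^2+1}\varepsilon\log n$.

Each interval is separated from all but $O(Q^3)$ of the others. So by (3.2), for every set $S$ of indices,

$$\mathbb E\Big(\sum_{l\in S}Y_l\Big)^2\le C|S|\,Q^{2m^2+4}\varepsilon\log n .$$

Splitting partial sums into dyadic blocks, as in the Rademacher–Menshov inequality, gives

$$\mathbb E\max_j\Big(\sum_{l\le j}Y_l\Big)^2\le CnQ^{2m^2+4}\varepsilon\log^3n=o(n^{1-\beta/2}).$$

On $\Omega_n$, the omitted intervals and one incomplete interval contribute $O(Q^5\log n)$, by Lemma 3.4(iii). Markov's inequality completes the proof. $\square$

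## 4. Wiener–Hopf factors of the determinant

Write $\psi_\varepsilon=\phi(F,F')$, where $\phi(U,V)=\operatorname{Im}\operatorname{tr}(g_\varepsilon(U)V)$. The function $\phi$ is invariant under $(U,V)\mapsto e^{i\alpha}(U,V)$; in particular it is even. Put

$$X(w)=\sqrt n\,\operatorname{av}(w\psi_\varepsilon),\qquad X_j=X(e^{-ijt/n}).$$

In the real case $\psi_\varepsilon$ is an even function of $t$, so the $X_j$ are real. Let $\mathbb E^\circ$ denote expectation over matrices $U,V$ with independent circular Gaussian entries of variances $1$ and $1/12$, respectively.

**Lemma 4.1.** *Let the entries of the $P_k$ be independent. Suppose each has either the law of $\xi$ or the centred Gaussian law with the same covariance, except possibly one entry, which is zero. Let $f(U,V)$ and its derivatives of order at most 3 be bounded by $B(1+|V|)$. Then for every $w\in L^2(-\pi n,\pi n)$,*

$$\big\|\operatorname{av}(wf(F,F'))-\operatorname{av}(w)\,\mathbb E^\circ f\big\|_{L^4}\le CBQ\,n^{-1/2}(\operatorname{av}|w|^2)^{1/2}.$$

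*Proof.* Normalize $\operatorname{av}|w|^2=1$, and put $Z=\operatorname{av}(wf(F,F'))$.

Replacing the entries one at a time by Gaussian ones changes $\mathbb Ef(F(t),F'(t))$ by $O(Bn^{-1/2})$ in total, by Taylor's formula. By (2.2), the real covariance matrices of $(F(t),F'(t))$ and of $(U,V)$ differ by $O(1/(1+t_*))$. Now (F4), the bound $\operatorname{av}((1+t_*)^{-2})=O(1/n)$ and the Cauchy–Schwarz inequality give $|\mathbb EZ-\operatorname{av}(w)\mathbb E^\circ f|\le CBn^{-1/2}$.

The functions $e^{i\lambda_kt}$ are orthonormal for $\operatorname{av}$. By Bessel's inequality, the gradient of $Z$ with respect to all entries has norm at most $CB(1+M)n^{-1/2}$. Changing one entry by $\Delta$ leaves a second order remainder at most $CB|\Delta|^2(1+M+|\Delta|)/n$. So the square function in (F2) is at most

$$CBn^{-1/2}(1+M+\max|\Delta|)^3,$$

the maximum being over all resampled entries. By (2.1) and (2.3), the last factor has $L^4$ norm $O(Q)$. $\square$

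Let $\gamma_1,\gamma_2,\dots$ be independent centred Gaussian variables with $\mathbb E|\gamma_j|^2=1$, real in the real case and circular in the complex case.

**Lemma 4.2.** *Let $\xi$ be Gaussian. Then $(X_1,\dots,X_J)$ is centred. Its real covariance matrix differs entrywise by $O(n^{-1/2})$ from that of $\sigma_{m,n}(2\pi)^{-1/2}(\gamma_1,\dots,\gamma_J)$, for some numbers $\sigma_{m,n}\to\sigma_m$.*

*Proof.* The substitution $P_k\mapsto\overline{P_{n-k}}$ preserves the law and changes the sign of $\psi_\varepsilon$. So $\psi_\varepsilon(t)$ and the $X_j$ are centred.

*Step 1: the covariance of $\log|\det|$.* Let $U,U'$ be standard complex Gaussian matrices whose corresponding entries have correlation $\rho$. Put $u=\log|\det|$ and $u_\varepsilon=u*\eta_\varepsilon$. By the Wiener chaos expansion and rotation invariance,

$$\operatorname{Cov}(u(U),u(U'))=f(|\rho|^2),\qquad\operatorname{Cov}(u_\varepsilon(U),u_\varepsilon(U'))=f_\varepsilon(|\rho|^2),$$

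where $f,f_\varepsilon$ are power series with nonnegative coefficients. Since $u_\varepsilon\to u$ in the Gaussian $L^2$ space, $f_\varepsilon'\to f'$ on $[0,1)$. We claim that

$$4f(x)=\sum_{q\ge1}\frac{\min(q,m)}{q^2}x^q,\qquad f_\varepsilon'(x)\le C(1-x)^{-1/4}.\tag{4.1}$$

The eigenvalues $x_j$ of $UU^*$ have density proportional to $\prod_{i<j}(x_i-x_j)^2e^{-\sum x_j}$. Let $L_k$ be the Laguerre polynomials. The ratios

$$\det(L_{k_i}(x_j))\big/\det(L_{i-1}(x_j)),\qquad0\le k_1<\dots<k_m,$$

form an orthonormal basis of the symmetric functions. Such a ratio is a polynomial of degree $q=\sum k_i-\binom m2$, orthogonal to all symmetric polynomials of lower degree. Averaging over left and right unitary multiplications shows that it is orthogonal to all polynomials in $U,\overline U$ of degree less than $2q$. Thus it lies in the chaos of order $2q$.

Expand $2u=\sum\log x_j$ in this basis. A nonconstant ratio has a nonzero coefficient only if $\{k_1,\dots,k_m\}$ arises from $\{0,\dots,m-1\}$ by replacing one number $i$ with some $j\ge m$. Up to sign, the coefficient is then

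$$\int_0^\infty L_iL_je^{-x}\log x\,dx=-\frac1{j-i}.$$

This value follows by integration by parts from $(j-i)L_iL_je^{-x}=(xe^{-x}(L_i'L_j-L_iL_j'))'$ and $L_j'=-\sum_{l<j}L_l$. There are $\min(q,m)$ such pairs with $j-i=q$. This proves the first formula in (4.1).

The differential of $u_\varepsilon$ is $V\mapsto\operatorname{Re}\operatorname{tr}(g_\varepsilon V)$, and $|g_\varepsilon|\le C/s$. So for $1/2\le\rho<1$, (F4) gives

$$f_\varepsilon'(\rho^2)\le C\,\mathbb E[s(U)^{-1}h(U)],\qquad h(U)=\mathbb E[s(U')^{-1}\mid U].$$

By (2.4), $\|h\|_{L^\infty}\le C(1-\rho^2)^{-1/2}$ and $\|h\|_{L^{3/2}}\le\|s^{-1}\|_{L^{3/2}}<\infty$. Hence $\|h\|_{L^3}\le C(1-\rho^2)^{-1/4}$. Hölder's inequality and the monotonicity of $f_\varepsilon'$ give the second part of (4.1).

*Step 2: the complex case.* The process $F$ is stationary. The matrix $\widetilde F(t+iy)=F(t+iy)/\sqrt{r_n(2iy)}$ is standard Gaussian, and $r_n(2iy)=1+O(y^2)$. Hence

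$$\psi_\varepsilon(t)=-\partial_y\,u_\varepsilon(\widetilde F(t+iy))\big|_{y=0}.$$

The correlation of $\widetilde F(t+iy)$ and $\widetilde F(iy')$ is $r_n(t+iy+iy')/\sqrt{r_n(2iy)r_n(2iy')}$. Differentiating in $y$ and $y'$ gives, for $0<|t|\le\pi n$,

$$C_n(t):=\mathbb E\psi_\varepsilon(t)\psi_\varepsilon(0)=2f_\varepsilon'(r_n^2)\,(r_n'^2-r_nr_n'').$$

By (2.2) and (4.1),

$$|C_n(t)|\le C|t|^{-1/2}(1+|t|)^{-3/2}.\tag{4.2}$$

So $\sigma_{m,n}^2:=\int_{-\pi n}^{\pi n}C_n$ converges, by dominated convergence. Integration by parts gives $\int(r'^2-rr'')r^{2q-2}=2q\int r'^2r^{2q-2}$. The limit is therefore

$$\sum_{q\ge1}\min(q,m)\int_{\mathbb R}r'^2r^{2q-2}\,dt=\sigma_m^2 .$$

Let $w_1,w_2$ be among $\cos(jt/n),\sin(jt/n)$, $1\le j\le J$. They are $J/n$-Lipschitz, so (4.2) yields

$$\mathbb EX(w_1)X(w_2)=\frac{\sigma_{m,n}^2}{2\pi}\operatorname{av}(w_1w_2)+O\Big(\frac{J\log n}n\Big),$$

as required.

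*Step 3: the real case.* Only cosines occur, and $X(w)=(\pi\sqrt n)^{-1}\int_0^{\pi n}w\psi_\varepsilon$.

For a centred Gaussian pair $(Z,Z')$, regard $\operatorname{Cov}(\phi(Z),\phi(Z'))$ as a function of the joint real covariance matrix. By (F4) its second derivatives are $O(K^2)$. Its first derivatives vanish when the cross-covariance block is zero, by independence and because $\nabla\phi$ is odd. So the first derivatives are at most $CK^2$ times the norm of that block.

Take $Z=(F(t),F'(t))$ and $Z'=(F(t'),F'(t'))$, with $t,t'\in[0,\pi n]$. In both the real and the complex model the cross block is $O(1/(1+|t-t'|))$. The two covariance matrices differ only by values of $r_n,r_n',r_n''$ at $2t$, $2t'$ and $t+t'$. Therefore

$$|\mathbb E\psi_\varepsilon(t)\psi_\varepsilon(t')-C_n(t-t')|\le\frac{CK^2}{1+|t-t'|}\Big(\frac1{1+t_*}+\frac1{1+t'_*}\Big).$$

The double integral of the right side is $O(K^2\log^2n)$. With (4.2) this gives

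$$\mathbb EX(w_1)X(w_2)=\frac{\sigma_{m,n}^2}\pi\operatorname{av}(w_1w_2)+O\Big(\frac{(J+K^2)\log^2n}n\Big).\qquad\square$$

The series

$$W(z)=\frac{\sigma_m}{\sqrt{2\pi}}\sum_{j\ge1}\frac{\gamma_j}jz^j$$

is a Fourier series of Brownian type and converges uniformly on $\mathbb T$ almost surely.

**Theorem 4.1.** *For every fixed $m\ge1$, under (2.1) and in both the real and the complex case,*

$$\frac1{\sqrt n}\Big(\log\frac{d_+}{d_+(0)},\ \log d_-\Big)\Longrightarrow(W,\,-\overline W)\quad\text{in }C(\mathbb T)\times C(\mathbb T).$$

*The branches vanish at $0$ and $\infty$, respectively. Moreover $\log|d_+(0)|=O(\log n)$ whp.*

*Proof. Step 1: reduction to the series $W_n=\sum_{j\ge1}X_jz^j/j$.* Let $\Pi$ be the projection onto positive Fourier frequencies. Cutting a Fourier series at frequency $n^{20}$ shows that

$$\|\Pi h\|_C\le C\|h\|_C\log n+1\qquad\text{if }\|h'\|_C\le n^{10}.\tag{4.3}$$

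On $\Omega_n$ write $\log(z^{-\varkappa}d)=u+iv$ for $z=e^{i\theta}$, with $u,v$ real and periodic. Then

$$\log(d_+/d_+(0))=\Pi u+i\Pi v,\qquad\overline{\log d_-}=\Pi u-i\Pi v,$$

and $\log|d_+(0)|$ is the mean of $u$. Since $u=O(\log n)$ and $|u'|\le n^5$, we get $\Pi u=O(\log^2n)$.

The function $v$ is a primitive of $n(\psi(n\theta)-\operatorname{av}\psi)$. Let $v_\varepsilon$ be the corresponding primitive for $\psi_\varepsilon$, with $v_\varepsilon(0)=v(0)$. Then $i\Pi v_\varepsilon=\sqrt n\,W_n$. Proposition 3.1 and (4.3) give $\|\Pi(v-v_\varepsilon)\|_C\le Cn^{1/2-\beta/4}\log n$ whp. It remains to prove $W_n\Rightarrow W$.

*Step 2: high frequencies.* Let $S_k(z)=\sum_{k<j\le2k}X_jz^j/j$. For $z\in\mathbb T$ this equals $X(w)$ with $\operatorname{av}w=0$ and $\operatorname{av}|w|^2\le1/k$. By Lemma 4.1, $\|S_k(z)\|_{L^4}\le Kk^{-1/2}$. Nikolskii's inequality $\|S_k\|_C^4\le Ck\int_{\mathbb T}|S_k|^4$ then gives $\mathbb E\|S_k\|_C\le CKk^{-1/4}$. Summing over $k=J,2J,4J,\dots$, we obtain

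$$\mathbb E\Big\|\sum_{j>J}X_jz^j/j\Big\|_C\le CKJ^{-1/4}\to0 .$$

*Step 3: replacement by Gaussian entries.* Let $\mathcal H$ be a bounded Lipschitz functional on $C(\mathbb T)$. Then $H(x)=\mathcal H(\sum_{j\le J}x_jz^j/j)$ has Euclidean Lipschitz constant $O(1)$. Convolving $H$ with a Gaussian of variance $J^{-2}$ changes it by $O(J^{-1/2})$. We may therefore assume that its partial derivatives of order at most 3 are $O(J^2)$.

Replace the entries of the $P_k$ one at a time by Gaussian ones. Let $\xi$ be the entry of $P_k$ being replaced, and let $w=e^{-ijt/n}$ with $1\le j\le J$. Then

$$\partial_\xi^a\partial_{\bar\xi}^bX(w)=\sqrt n\,(n+1)^{-(a+b)/2}\operatorname{av}\big(we^{i(a-b)\lambda_kt}\,(\mathcal D^a\overline{\mathcal D}^b\phi)(F,F')\big),$$

where $\mathcal D=\partial_U+i\lambda_k\partial_V$ acts in the corresponding matrix position.

The main term in Lemma 4.1 vanishes for each of these averages. If $a\ne b$, then $\mathbb E^\circ\mathcal D^a\overline{\mathcal D}^b\phi=0$ by rotation invariance. If $a=b$, the weight is $w$, which has mean zero. So at $\xi=0$ the derivatives of order $l=1,2,3$ have $L^4$ norm at most $C\varepsilon^{-7}Qn^{-l/2}\le Kn^{-l/2}$. The fourth derivatives are at most $C\varepsilon^{-5}(1+M+|\xi|)n^{-3/2}$ on the segment from $0$ to $\xi$. Hence

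$$\mathbf X:=(X_1,\dots,X_J)=\mathbf X^{(0)}+\mathbf X^{(1)}+\mathbf X^{(2)}+\mathbf X^{(3)}.$$

For $l\le2$, the term $\mathbf X^{(l)}$ is a form of degree $l$ in $\xi,\bar\xi$ with coefficients independent of $\xi$. For $l=1,2,3$, its coordinates have $L^4$ norm $O(Kn^{-l/2})$.

By Taylor's formula at $\mathbf X^{(0)}$,

$$\mathbb EH(\mathbf X)=\mathbb E\big[H+H'(\mathbf X^{(1)}+\mathbf X^{(2)})+\tfrac12H''(\mathbf X^{(1)},\mathbf X^{(1)})\big]+O(J^5K^3n^{-3/2}).$$

The main term depends on the law of $\xi$ only through its first two moments. So all the replacements together change $\mathbb EH(\mathbf X)$ by $O(J^5K^3n^{-1/2})=o(1)$.

*Step 4: Gaussian entries.* A variation of the coefficients of Euclidean norm 1 changes $F$ and $F'$ by functions with mean square at most $1/n$. Thus the real coordinates $Y_i$ of $\mathbf X$ satisfy

$$|\nabla Y_i|\le C\varepsilon^{-2}(1+M),\qquad\|\nabla^2Y_i\|\le C\varepsilon^{-3}(1+M)n^{-1/2}.$$

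By Lemma 4.2, their covariance matrix differs by $O(Jn^{-1/2})$ in Frobenius norm from a multiple of the identity, and this multiple has a positive limit. By (F3), the Wasserstein distance between $\mathbf X$ and $\sigma_{m,n}(2\pi)^{-1/2}(\gamma_1,\dots,\gamma_J)$ is $O(J^2K^2n^{-1/2})=o(1)$. With Steps 2 and 3 this gives $\mathbb E\mathcal H(W_n)\to\mathbb E\mathcal H(W)$. $\square$

**Remark 4.1.** The index $\varkappa$ corresponds to the weight $w=1$. For that weight the term $a=b=1$ in Step 3 survives, which is how the fourth moment enters the variance in [12]. The factors involve only weights of mean zero.

## 5. Wiener–Hopf factors of the matrix polynomial

In this section $m\ge2$ and $\xi$ has a smooth density. If $d$ has no zeros on $\mathbb T$, write $\varkappa+b=m\mu$ with $0\le b<m$, and put $D_0(\zeta)=\operatorname{diag}(\zeta I_b,I_{m-b})$.

**Lemma 5.1.** *For almost every real or complex $P$ with $d\ne0$ on $\mathbb T$, there is a Wiener–Hopf factorization*

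$$D_0P=G_-\,\zeta^\mu\,G .\tag{5.1}$$

*Proof.* Discarding a null set, assume that $P_n$ is invertible and that $d$ has simple zeros. Its zeros $\zeta_1,\dots,\zeta_\varkappa$ in the disc, and nonzero rows $y_j$ with $y_jP(\zeta_j)=0$, can locally be chosen holomorphic in $P$.

The Toeplitz operator with symbol $\zeta^{-\mu}D_0P$ has index zero, so (5.1) exists if its kernel is trivial [10]. Let $f$ be in the kernel. Then $x=Pf$ is a vector polynomial with $\deg(D_0x)<\mu$, and $y_jx(\zeta_j)=0$ for all $j$. These are $\varkappa$ linear equations in $\varkappa$ unknown coefficients. It suffices to show that their determinant, a locally holomorphic function of $P$, does not vanish identically near any $P$. Its zero set is then null in both the complex and the real coefficient space.

With the $\zeta_j$ fixed, the determinant is a nonzero polynomial in the $y_j$, since suitable coordinate rows give a product of Vandermonde determinants. So it is nonzero for some rows $y_j'$ arbitrarily close to $y_j$.

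The functionals $x\mapsto y_jx(\zeta_j)$ are independent on vector polynomials and vanish on $P\,\mathbb C^m[\zeta]$. Division by $P$ shows that they remain independent on polynomials of degree at most $n$. Hence their common kernel in that space depends continuously on the rows. Projecting the columns of $P$ onto the kernel belonging to the $y_j'$ gives a nearby polynomial with the same zeros in the disc and with null rows $y_j'$. $\square$

The factor $G$ is unique up to a constant left multiplier. So $\Lambda_G=G^{-1}G'$ is determined by $P$.

Let $N$ be a real matrix of rank one with $N^2=0$. Then $NYN=\operatorname{tr}(NY)N$ for every $Y$. For any matrix function $G$ that is analytic and invertible near a point $z$, put

$$\alpha_G=\operatorname{tr}(N\Lambda_G),\qquad a'=\frac a{1+a\,\alpha_G(z)},$$

and define the Schlesinger transformation

$$(\Theta_{z,a}G)(\zeta)=\Big(I-\frac{a'\,G(z)NG(z)^{-1}}{\zeta-z}\Big)\,G(\zeta)\,R(\zeta),\qquad R(\zeta)=I+\frac{aN}{\zeta-z}.$$

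**Lemma 5.2.** *Let $1+a\alpha_G(z)\ne0$. Then $\widetilde G=\Theta_{z,a}G$ is analytic at $z$, and $\det\widetilde G=\det G$. With $\Psi=G(\zeta)^{-1}G(z)$,*

$$R\Lambda_{\widetilde G}R^{-1}=\Lambda_G+\frac{a'\,\Psi N\Psi^{-1}-aN}{(\zeta-z)^2},\tag{5.2}$$

$$\alpha_{\widetilde G}(\zeta)=\alpha_G(\zeta)+a'\,\frac{\operatorname{tr}(N\Psi)\operatorname{tr}(N\Psi^{-1})}{(\zeta-z)^2},\qquad\alpha_{\widetilde G}(z)=\frac{\alpha_G(z)}{1+a\,\alpha_G(z)}.\tag{5.3}$$

*Proof.* Both outer factors are unipotent, so the determinant is unchanged. The double pole cancels because $N^2=0$. The residue is $(a-a'-aa'\alpha_G(z))\,G(z)N=0$. Differentiation gives (5.2). Multiplying (5.2) by $N$, which commutes with $R$, and taking the trace gives the first formula in (5.3). As $\zeta\to z$, the fraction in it tends to $-\alpha_G(z)^2$. This gives the second formula. $\square$

For small $a$ these transformations hardly change the law of $P$, yet by (5.3) they remove very large values of $\alpha_G$. Such values must therefore be rare.

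**Theorem 5.1.** *Let $m$ be fixed, and let $\xi$ be as in Section 2 and have a smooth density. Then whp the partial indices of $P$ differ by at most one, and $P$ has a factorization with*

$$\max_{z\in\mathbb T}\operatorname{cond}P_\pm(z)\le n^C .$$

*Proof. Step 1: the law of $P$ is almost invariant.* Let $\mathcal U_j$ be the set of complex matrix polynomials of degree at most $n$ such that $\|P\|_C<jn$, and such that $\|P(\zeta)^{-1}\|<jn^3$ for $\zeta=0$ and for $1\le|\zeta|\le1+2n^{-6}$. Our random polynomial lies in $\mathcal U_1$ whp, by Lemma 3.3, Bernstein's inequality and the almost sure invertibility of $P_0$.

Let $z=0$, or let $z$ be nonreal with $|z|=1+n^{-6}$. Put $\Theta_a=\Theta_{z,a}$, with $a$ real if $z=0$. In the real case with $z\ne0$, put instead $\Theta_a=\Theta_{z,a}\Theta_{\bar z,\bar a}$.

Then $\Theta_aP=LPR$ is a polynomial of degree at most $n$ with determinant $d$. The right factor $R$ does not depend on $P$, and changing $a$ to $-a$ inverts it. The left factor $L$ is rational, has determinant 1, equals $I$ at infinity, and has poles only where $R$ does. By Liouville's theorem, these properties and the analyticity of $LPR$ determine $L$. Consequently $\Theta_{-a}\Theta_aP=P$, and in the real case $\Theta_a$ preserves real coefficients.

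For fixed $j$ and $|a|\le n^{-C}$, the map $\Theta_{z,a}$ is holomorphic on $\mathcal U_j$. The coefficients of $(\zeta-z)^2(\Theta_{z,a}P-P)$ are $O(|a|n^C)$, and hence so are those of $\Theta_{z,a}P-P$. By Cauchy's estimates the Jacobian is $1+O(|a|n^C)$. Since $\xi$ has a smooth density, the joint density of the coefficients also changes by a factor $1+O(|a|n^C)$.

Choose $a_0=n^{-C_0}$ with $C_0$ large. For $|a|\le a_0$, the map $\Theta_a$ is injective on $\mathcal U_2$, and $\mathcal U_1\subset\Theta_a\mathcal U_2$. So for every Borel set $\mathcal E$,

$$\tfrac12\,\mathbb P(P\in\mathcal U_1\cap\mathcal E)\le\mathbb P(P\in\mathcal U_2,\ \Theta_aP\in\mathcal E)\le2\,\mathbb P(P\in\mathcal E).\tag{5.4}$$

*Step 2: the action on the factor.* Let $P\in\mathcal U_j$ satisfy (5.1). Then $G=\zeta^{-\mu}G_-^{-1}D_0P$ is analytic and invertible for $|\zeta|\le1+2n^{-6}$. Write $\Theta_{z,a}P=LPR$ and, when it is defined, $\Theta_{z,a}G=L_GGR$. Then

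$$D_0\,\Theta_{z,a}P=\big[(D_0LD_0^{-1})\,G_-L_G^{-1}\big]\,\zeta^\mu\,\Theta_{z,a}G .$$

Since $L=I+O(1/\zeta)$, the matrix $D_0LD_0^{-1}$ is bounded at infinity, and it has determinant 1. So the bracket is analytic and invertible for $1\le|\zeta|\le\infty$, $\zeta\ne z$. If $|z|>1$, the identity itself shows the same at $z$. Thus $\Theta_{z,a}G$ is the right factor in (5.1) for $\Theta_{z,a}P$. The same follows for $\Theta_a$.

*Step 3: the logarithmic derivative.* Let $z$ be nonreal with $|z|=1+n^{-6}$. Apply (5.3), once in the complex case and twice in the real case. For almost all $a$ we get

$$\alpha_{\Theta_aG}(z)=\partial_a\tau/\tau .$$

In the complex case $\tau=1+a\alpha_G(z)$. In the real case

$$\tau=(1+a\alpha_G(z))(1+\bar a\alpha_G(\bar z))+\omega|a|^2,$$

with $\omega$ independent of $a$. In both cases $\tau$ is a polynomial of degree at most 2 in $\operatorname{Re}a,\operatorname{Im}a$, and $\tau(0)=1$.

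On almost every horizontal or vertical line, the logarithmic derivative of $\tau$ along the line exceeds $\lambda$ in modulus only within $2/\lambda$ of one of at most two roots. Hence $\{|a|\le a_0:|\partial_a\tau/\tau|>\lambda\}$ has area at most $Ca_0/\lambda$. Averaging the first inequality in (5.4) over $|a|\le a_0$ gives

$$\mathbb P(P\in\mathcal U_1,\ |\alpha_G(z)|>\lambda)\le\frac C{a_0\lambda},\qquad\text{hence}\qquad\mathbb E\,1_{\mathcal U_1}|\alpha_G(z)|^{1/2}\le Ca_0^{-1/2}.$$

The function $|\alpha_G|^{1/2}$ is subharmonic. Its maximum over the closed unit disc is therefore at most $Cn^6$ times its mean over $|z|=1+n^{-6}$. By Markov's inequality, $\max_{|\zeta|\le1}|\alpha_G|\le n^C$ whp.

Finitely many matrices $N$ of our type span the traceless matrices. Writing $\Lambda^0$ for the traceless part of $\Lambda$, we conclude that whp

$$\max_{|\zeta|\le1}\|\Lambda_G^0(\zeta)\|\le n^C.\tag{5.5}$$

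*Step 4: the factor itself.* Take $z=0$. Choose a nonrandom $a\in(a_0/2,a_0)$ such that $1+a\alpha_G(0)\ne0$ almost surely; all but countably many $a$ will do. By the second inequality in (5.4), whp (5.5) holds also for $\widetilde G=\Theta_aG$. By (5.5) for $G$, we have $|a'|\ge n^{-C}$.

Normalize $G(0)=I$. The traceless part of (5.2) now gives $\|G(\zeta)^{-1}NG(\zeta)\|\le n^C$ on $\mathbb T$. Whp this holds for every $N$ in the finite spanning set. The map $Y\mapsto G^{-1}YG$ fixes $I$ and has norm $\operatorname{cond}G$. Hence $\operatorname{cond}G\le n^C$ on $\mathbb T$.

Finally, choose a unitary $U$ such that $G_-(\infty)U$ is upper triangular. Then $D_0^{-1}G_-UD_0$ is analytic and invertible at infinity, and

$$P=(D_0^{-1}G_-UD_0)\,(\zeta^\mu D_0^{-1})\,(U^*G)$$

is a Wiener–Hopf factorization with partial indices in $\{\mu-1,\mu\}$. On $\mathbb T$ we have $\operatorname{cond}P_+=\operatorname{cond}G$ and $\operatorname{cond}P_-\le\operatorname{cond}P\cdot\operatorname{cond}G\le n^C$. $\square$

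## 6. The limit law and some computational aspects

**Theorem 6.1.** *Let $m$ be fixed, let $\xi$ be as in Section 2, and let $\mathcal L$ be the variable in (1.1). If $m=1$, or if $\xi$ has a smooth density, then*

$$n^{-1/2}\log\delta(P)\Longrightarrow\mathcal L .$$

*For $m\ge2$ without the density assumption, $\liminf\mathbb P(\log\delta(P)>x\sqrt n)\ge\mathbb P(\mathcal L>x)$ for all $x$.*

*Proof.* In any factorization $\det P_\pm=\kappa^{\pm1}d_\pm$ for a constant $\kappa$. For every invertible matrix,

$$|\det U|^{1/m}\le\|U\|\le|\det U|^{1/m}\operatorname{cond}U .$$

Also $\log\|P\|_C=O(\log n)$ on $\Omega_n$. Hence whp

$$\log\delta(P)\ge\tfrac1m\big(\max_{\mathbb T}\log|d_+|+\max_{\mathbb T}\log|d_-|\big)-C\log n .$$

The reverse inequality, with $+C\log n$, is immediate for $m=1$. For smooth densities it follows from Theorem 5.1. By Theorem 4.1, the right side divided by $\sqrt n$ converges in law to $m^{-1}(\max\operatorname{Re}W-\min\operatorname{Re}W)$.

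It remains to identify this range. Let $a_j,b_j$ be independent standard normal variables. After subtraction of their means over $[0,1]$, the Brownian bridge and the Brownian motion have the expansions

$$\sum_{j\ge1}\frac{a_j\cos2\pi jx+b_j\sin2\pi jx}{\sqrt2\,\pi j},\qquad\sum_{j\ge1}\frac{\sqrt2\,a_j\cos\pi jx}{\pi j}.$$

In the complex case, $\operatorname{Re}W(e^{2\pi ix})$ has the law of $\sigma_m\sqrt{\pi/2}$ times the first series. In the real case, $\operatorname{Re}W$ is invariant under $z\mapsto\bar z$, and $\operatorname{Re}W(e^{\pi ix})$ has the law of $\sigma_m\sqrt\pi/2$ times the second. $\square$

Now let $m=1$ and $p=p_-z^\varkappa p_+$. Let $c_k$ be the Fourier coefficients of $1/p$. The algorithm of [1] solves systems with the matrices $T_l=(c_{i-j-\varkappa})_{i,j=0}^l$. Denote by $k(T_l)$ their condition number in the 1-norm. Let $T(a)$ be the Toeplitz operator on $\ell^2$ with symbol $a$.

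**Corollary 6.1.** *Let $m=1$ and let $\xi$ be as in Section 2. For any choice of $l=l(n)\ge n$,*

$$n^{-1/2}\log k(T_l)\Longrightarrow\mathcal L,\qquad n^{-1/2}\log\|T(z^{-\varkappa}p)^{-1}\|\Longrightarrow\mathcal L .$$

*Proof.* We show that whp both logarithms equal $\log\delta(p)+O(\log n)$. Work on $\Omega_n$. Dividing $p$ by a monomial does not change $k(T_l)$ or $\delta(p)$, and whp neither factor is constant, by Theorem 6.1. So the results of [1] apply.

Put $p_1=z^\varkappa p_-$. By [1, Theorem 5.1 and Corollary 5.1], $\|T_l^{-1}\|_1\le\|p_1\|_1\|p_+\|_1$, where $\|\cdot\|_1$ of a polynomial is the 1-norm of its coefficients. By the same theorem, for $0\le j\le\varkappa$ the $j$-th column of $T_l^{-1}$ has generating polynomial $B_j=p_1^{(j)}p_+$, where $p_1^{(j)}$ is the polynomial part of $z^{j-\varkappa}p_1$.

The polynomials $B_0$ and $B_j-zB_{j-1}$ are the coefficients of $p_1$ multiplied by $p_+$. Hence

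$$\|p_1\|_1\|p_+\|_1\le2(n+1)\|T_l^{-1}\|_1 .$$

Since $B_\varkappa=p$, we also have $\|p\|_1^{-1}\le\|T_l\|_1\le\sum|c_k|$. On $\Omega_n$ the derivative of $1/p$ is polynomially bounded, so $\sum|c_k|\le n^C$. The 1-norm and the maximum norm of a polynomial of degree at most $n$ differ by a factor at most $\sqrt{n+1}$. This proves the claim for $k(T_l)$.

For the operator, $Y=T(z^{-\varkappa}p)^{-1}=T(p_+^{-1})T(p_-^{-1})$. With $S$ the forward shift,

$$Y-SYS^*=T(p_+^{-1})(I-SS^*)T(p_-^{-1})$$

has rank one and norm $\|p_+^{-1}\|_{L^2}\|p_-^{-1}\|_{L^2}$. Therefore

$$\tfrac12\|p_+^{-1}\|_{L^2}\|p_-^{-1}\|_{L^2}\le\|Y\|\le\|p_+^{-1}\|_C\|p_-^{-1}\|_C .$$

On $\mathbb T$ we have $|p_\pm^{-1}|=|p_\mp|/|p|$ and $n^{-3}\le|p|\le n$. So both bounds are $\delta(p)\,n^{O(1)}$. $\square$

**Remark 6.1.** The growth of $\delta(p)$ affects any method that stores the factors by their rounded coefficients. A relative change $u$ in the largest coefficient of $p_+$ produces a relative residual of at least $u\,\delta(p)/(n+1)$. To guarantee a small residual under all such roundings, one therefore needs of order $\sqrt n$ digits for a typical polynomial.

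The factors themselves are insensitive in the relative sense. For a variation $\dot p$, the functions $\dot p_\pm/p_\pm$ are the Riesz projections of $\dot p/p$. So on $\Omega_n$ we have $\|\dot p_\pm\|_C/\|p_\pm\|_C\le n^C\|\dot p\|_C/\|p\|_C$.

## 7. Conclusion

For random scalar polynomials satisfying the assumptions of Section 2, the quantity behind the estimates of [1] has logarithm of order $\sqrt n$, whereas in the worst case the order is $n$. The same holds for the condition numbers of the Toeplitz matrices used there. The limit law depends only on whether we are in the real or the complex case. For matrix polynomials of fixed size with a smooth coefficient density, the growth of the factors is that of the determinant factors to the power $1/m$, up to a power of $n$, and the same law holds with the constant $\sigma_m/m$.

For $m\ge2$ without a smooth density we have proved only the lower bound. We have not treated matrix sizes growing with $n$, or convergence of expectations in (1.1).
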